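# A sharp iteration bound for interior descent methods in non-convex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual trust-region algorithm of Conn, Gould, Orban and Toint accepts a step only if every inequality constraint retains a fraction $\varsigma$ of its value. We determine the worst-case cost of combining this rule with descent. For $\varsigma$ at least a constant multiple of $\epsilon\log^6(1/\epsilon)$, we construct a quadratic program on a polytope, with $O(\log(1/\epsilon))$ variables and objective values in $[0,1]$. From a specified start, every feasible sequence that obeys the rule, and never exceeds its initial objective value by more than $\epsilon$, needs $\Omega(\varsigma\epsilon^{-1}/\log^6(1/\epsilon))$ steps to reach complementarity gap $\epsilon$. This holds however the steps are computed, although the level set contains only one critical point. After adding redundant constraints, the start may be the analytic centre. The dependence on both $\varsigma\le\frac12$ and $\epsilon$ is optimal up to logarithmic factors. For fixed $\varsigma\le\frac12$, a variant of the primal-dual algorithm attains it from the analytic centre.

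## 1. Introduction

We study the number of iterations needed by feasible interior methods for the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad Ax=b\quad\text{and}\quad c(x)\ge 0, \tag{1}
$$

where $f$ is a possibly non-convex quadratic function of $x\in\mathbb R^n$, and $c:\mathbb R^n\to\mathbb R^p$ is affine.

Conn, Gould, Orban and Toint (2000) proposed a primal-dual trust-region algorithm for a wider class of problems and tested it on (1). Their Theorem 4 shows that each barrier subproblem is solved to the required accuracy in finitely many iterations, but gives no count. The algorithm leaves much freedom in the choice of steps, radii, scaling matrices, dual variables and barrier parameters. We ask how good a count can be obtained by using this freedom as well as possible.

The answer depends on just two features of the algorithm. It reduces a barrier function, and it rejects a trial point $x^+$ unless

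$$
c(x^+)\ge\varsigma\,c(x), \tag{2}
$$

where $\varsigma\in(0,1)$. We show that these features can force about $\varsigma/\epsilon$ steps before the complementarity gap falls to $\epsilon$ times the range of $f$ (Theorem 1). For fixed $\varsigma$, this number is exponential in the dimension of our example, whose data have polynomial length. We apply the result to the algorithm's own stopping test (Corollary 1), and prove upper bounds that match it up to logarithmic factors (Theorems 2 and 3).

Upper bounds of this order are known for other methods. Ye (1998) showed that potential reduction needs $O(\epsilon^{-1}\log(1/\epsilon))$ iterations, up to a polynomial in the dimension. Haeser, Liu and Ye (2019) obtained $O(\epsilon^{-1})$ with a primal barrier method. Our example shows that no descent method obeying (2) with fixed $\varsigma$ can lower this exponent while remaining polynomial in $n$ and $p$. Hinder and Ye (2018) give upper bounds for non-convex constraints.

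On the negative side, Fearnley, Goldberg, Hollender and Savani (2024) proved that finding a critical point of a quadratic program is CLS-complete. This is a conditional obstruction to running times polynomial in $\log(1/\epsilon)$. Bach, Disser, Huiberts and Mosis (2026) proved an unconditional exponential bound for the active-set method with any pivot rule. The lower bounds of Deza, Nematollahi and Terlaky (2008) and of Allamigeon, Benchimol, Gaubert and Joswig (2018) concern methods that stay near the central path of a linear program, and use data of exponential length. We know of no earlier unconditional bound that matches Ye's exponent on polytopes.

Our construction uses several existing ideas. Repeated folding underlies the cube of Klee and Minty (1972) and Nesterov's Chebyshev–Rosenbrock functions (see Gürbüzbalaban and Overton, 2012). Jarre (2013) showed that polygonal descent paths for the smooth one of these functions need exponentially many pieces. We move the analytic centre by repeating a redundant constraint, as Deza et al. do. The new ingredient is a fold that keeps the complementarity gap proportional to the slope of the valley, where an ordinary fold gives only the square of that slope.

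## 2. Notation and assumptions

Let $\mathcal F$ be the feasible set, $G$ the Hessian of $f$ and $J$ the Jacobian of $c$. Let $e$ be the vector of ones, $C=\operatorname{diag}(c(x))$ and $Z=\operatorname{diag}(z)$. We assume that

**AS.1** $\mathcal F$ is bounded and contains a point with $c(x)>0$, and

**AS.2** $0\le f(x)\le1$ for all $x\in\mathcal F$.

The second assumption only fixes the scale. We measure criticality by

$$
\chi(x)=\max_{y\in\mathcal F}\,\langle\nabla f(x),x-y\rangle .
$$

By linear programming duality, $\chi(x)$ is the least complementarity gap $\langle z,c(x)\rangle$ over all dual feasible $z\ge0$. It vanishes exactly at the first-order critical points.

The barrier function is $\phi(x,\mu)=f(x)-\mu\sum_i\log c_i(x)$. The analytic centre $x^{\rm c}$ maximizes $\sum_i\log c_i$ on $\mathcal F$. Hence

$$
\Phi(x)\stackrel{\rm def}{=}\sum_{i=1}^p\log\frac{c_i(x^{\rm c})}{c_i(x)}\ge0
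\qquad\text{and}\qquad
\sum_{i=1}^p\frac{c_i(x)}{c_i(x^{\rm c})}=p \tag{3}
$$

for every strictly feasible $x$, the identity being the optimality condition for $x^{\rm c}$.

Matrix inequalities are understood on the nullspace of $A$. For $M\succ0$, we write $\|s\|_M^2=\langle s,Ms\rangle$ and

$$
\|g\|_{[M]}=\max\{\langle g,s\rangle\mid As=0,\ \|s\|_M\le1\}.
$$

Constants hidden in $O(\cdot)$ are absolute.

A sequence $x_0,\dots,x_K$ of strictly feasible points is **$(\varsigma,\epsilon)$-admissible** if

$$
c(x_{\ell+1})\ge\varsigma\,c(x_\ell)\quad\text{and}\quad f(x_{\ell+1})\le f(x_0)+\epsilon\qquad(0\le\ell<K).
$$

Such a sequence need not be monotone, and $f$ is not restricted between consecutive points. The points may be chosen with full knowledge of the solution.

## 3. The algorithm

We recall the algorithm of Conn et al. (2000), specialized to (1).

### 3.1. The inner iteration

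For fixed $\mu$, the inner iteration maintains a strictly feasible $x$, dual variables $z>0$ and a radius $\Delta$. With $B=J^TC^{-1}ZJ$, it predicts that a step $s$ will reduce $\phi$ by

$$
\operatorname{pred}(s)=-\langle\nabla_x\phi(x,\mu),s\rangle-\tfrac12\langle s,(G+B)s\rangle .
$$

The step approximately maximizes this quantity subject to $As=0$ and $\|s\|_M\le\Delta$. Here $M=W+B\succ0$, and $W\preceq\kappa_{\rm w}I$ for a constant $\kappa_{\rm w}\ge0$.

The iteration is *successful*, and $x$ moves to $x^+=x+s$, if (2) holds and $\phi$ decreases by at least $\eta_1\operatorname{pred}(s)$, where $\eta_1\in(0,1)$. Otherwise the radius is reduced. The Newton estimate of the new dual variables is

$$
z^+=\mu C^{-1}e-C^{-1}ZJs. \tag{4}
$$

The inner iteration stops when

$$
\|Cz-\mu e\|_\infty\le\epsilon^{\rm C},\qquad
\|\nabla f(x)-J^Tz\|_{[M]}\le\epsilon^{\rm D},\qquad
G+B\succeq-\epsilon^{\rm E}M. \tag{5}
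$$

We first relate this test to $\chi$.

**Lemma 1.** *Suppose that AS.1 and (5) hold, and that $\epsilon^{\rm C}+(\epsilon^{\rm D})^2\le\mu$. Then*

$$
\chi(x)\le4p\mu+\sqrt{\kappa_{\rm w}}\,\epsilon^{\rm D}\operatorname{diam}\mathcal F .
$$

*Proof.* Let $\bar M=\kappa_{\rm w}I+B\succeq M$. Choose $d$ with $Ad=0$ such that $\langle\bar Md,s\rangle=\langle\nabla f(x)-J^Tz,s\rangle$ whenever $As=0$. Then $\|d\|_{\bar M}\le\epsilon^{\rm D}$, and so

$$
c_iz_i\,([Jd]_i/c_i)^2\le(\epsilon^{\rm D})^2\le\mu-\epsilon^{\rm C}\le c_iz_i\le2\mu .
$$

Thus $\tilde z=z+C^{-1}ZJd$ satisfies $0\le\tilde z\le2z$. For $y\in\mathcal F$ we obtain

$$
\langle\nabla f(x),x-y\rangle=\langle\tilde z,c(x)-c(y)\rangle+\kappa_{\rm w}\langle d,x-y\rangle
\le4p\mu+\sqrt{\kappa_{\rm w}}\,\epsilon^{\rm D}\|x-y\|. \qquad\square
$$

### 3.2. The outer iteration

The outer iteration calls the inner one with parameters $\mu_k$ and $\varsigma_k$, for $k=0,1,\dots$, each call starting where the last one stopped. We assume that the $\mu_k$ do not increase.

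The quantity $f+\mu\Phi$ does not increase at a successful iteration. Since $\Phi\ge0$, it does not increase when $\mu$ is reduced either. Every iterate therefore satisfies

$$
f(x)\le f(x_0)+\mu_0\Phi(x_0). \tag{6}
$$

In particular, if $x_0=x^{\rm c}$, the iterates are $(\varsigma,0)$-admissible for as long as $\varsigma_k\ge\varsigma$. This is the starting point that Conn et al. use in their experiments on bounded problems.

## 4. The example

Let $\psi$ be the piecewise linear interpolant of $2^t$ at the integers, that is

$$
\psi(t)=\max_{j\in\mathbb Z}\,2^j(1+t-j).
$$

It is positive, increasing and convex, and

$$
\psi(t+\alpha)\le(1+\alpha)\psi(t)\quad(0\le\alpha\le1),\qquad \psi(t)\psi(-t)\le\tfrac98 . \tag{7}
$$

The first inequality follows from convexity and $\psi(t+1)=2\psi(t)$. For the second, the product equals $\frac12(1+\tau)(2-\tau)$, where $\tau$ is the fractional part of $t$.

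Given $\varsigma\in(0,1)$ and an integer $\nu\ge1$, we set

$$
\omega=\frac1{24\nu},\qquad
\gamma=\frac{\varsigma\omega^2}{32},\qquad
q=\Big\lceil\log_2\frac{2016\nu^2}{\gamma}\Big\rceil,\qquad
\theta=2^{-q},\qquad
\rho=\frac{\omega}{6\nu q}.
$$

Since $\theta\le\gamma/(2016\nu^2)$ and $\theta\le1/q$, we have

$$
14\,\theta^2\le\gamma\rho . \tag{8}
$$

The variables are arranged in stages. Stage $0$ has one variable $u_0$, constrained to lie in $[0,1]$. For $i=1,\dots,2\nu$, stage $i$ has three variables $v_i,w_i,t_i$, and we abbreviate $u_i=v_i+w_i$. Its constraints are

$$
v_i-w_i+\rho t_i=h_i(u_{i-1}), \tag{9}
$$

$$
\theta^i\psi(t_i)\le v_i\le2,\qquad \theta^i\psi(-t_i)\le w_i\le2, \tag{10}
$$

where

$$
h_i(u)=\begin{cases}(1+6\omega)(2u-1)&\text{if $i$ is odd,}\\ u-1&\text{if $i$ is even.}\end{cases}
$$

The objective is $f=F/(9\nu)$, with

$$
F(x)=\gamma u_0+\sum_{i=1}^{2\nu}v_iw_i .
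$$

The piece $j=iq$ of $\psi$ and the upper bounds in (10) already imply

$$
|t_i|\le iq+1,\qquad\text{and hence}\qquad \rho|t_i|\le\omega/2. \tag{11}
$$

Only the pieces with $|j|\le iq+1$ are therefore needed to write (10) as linear inequalities. We obtain a problem of the form (1) with $n=6\nu+1$ variables and $p_0=O(\nu^2q)$ inequalities. It satisfies AS.2, $\|G\|\le1$ and $\operatorname{diam}\mathcal F=O(\nu^2q)$.

The following informal description may help. When $v_iw_i$ is small, stage $i$ computes $u_i\approx|h_i(u_{i-1})|$. As $u_0$ falls from $1$ to $0$, the last stage thus oscillates about $2^\nu$ times, along a valley whose slope $g$ is roughly $\gamma2^{-\nu}$. Without $t_i$, the problem near a fold would resemble the minimization of $vw-g(v-w)$ over $v,w\ge0$. Its complementarity gap at $(0,g)$ is only $g^2$, which would limit the lower bound to $\epsilon^{-1/2}$. The variable $t_i$ behaves like $\frac12\log_2(v_i/w_i)$, and lets the left-hand side of (9) move appreciably even when $v_i$ and $w_i$ are both tiny.

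We now make the folding property precise.

**Lemma 2.** *Suppose that $x\in\mathcal F$ and that $v_iw_i\le\omega^2/16$ for all $i$. Then, for $i=1,\dots,2\nu$,*

$$
\big|\,u_i-|h_i(u_{i-1})|\,\big|\le\omega,\qquad |h_i(u_{i-1})|<\tfrac32,\qquad u_i<\tfrac32 . \tag{12}
$$

*Proof.* We have $0\le u_i-|v_i-w_i|=2\min(v_i,w_i)\le\omega/2$. With (9) and (11), this gives the first inequality. Suppose that $i$ is odd and $0\le u_{i-1}\le1+\omega$, as is true for $i=1$. Then $|h_i(u_{i-1})|\le(1+6\omega)(1+2\omega)\le65/48$, so that $u_i\le67/48$. Hence $|h_{i+1}(u_i)|\le1$ and $u_{i+1}\le1+\omega$, and the result follows by induction. $\square$

We next construct the starting points.

**Lemma 3.** *There is a strictly feasible point $x_0$ at which*

$$
u_0\ge1-2\omega\qquad\text{and}\qquad F\le\tfrac74\gamma. \tag{13}
$$

*After adding $\lceil40\nu p_0/\gamma\rceil$ copies of one redundant inequality, the analytic centre also satisfies (13).*

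*Proof.* We build a point $\bar x$ stage by stage. Set $u_0=1-\gamma/8$. At stage $i$, set $v_i=2\theta^i\psi(t_i)$ and $w_i=2\theta^i\psi(-t_i)$. The left-hand side of (9) is then an odd continuous function of $t_i$, which exceeds $\frac32$ at $t_i=iq$. Provided $|h_i(u_{i-1})|<\frac32$, we may thus solve (9) with $|t_i|\le iq$.

By (7), $v_iw_i\le\frac92\theta^{2i}\le\omega^2/16$. The induction in Lemma 2 therefore applies as the stages are built. It gives the proviso at each stage, as well as $u_i<\frac32$. Hence $\bar x$ is strictly feasible, and AS.1 holds.

Let $a_i$ denote whichever of the variables $v_i$ and $w_i$ is smaller at $\bar x$, and define the affine function

$$
\Lambda(x)=1-u_0+\sum_{i=1}^{2\nu}a_i .
$$

On $\mathcal F$ we have $0\le\Lambda\le5\nu$ and $v_iw_i\le2a_i$. Thus (13) holds at every feasible point with $\Lambda\le3\gamma/8$. Since $\Lambda(\bar x)\le\gamma/8+3\sum_i\theta^i\le\gamma/4$, we may take $x_0=\bar x$.

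Now add $p_1=\lceil40\nu p_0/\gamma\rceil$ copies of the inequality $5\nu-\Lambda(x)\ge0$. The identity in (3), applied at $\bar x$, gives

$$
p_1\,\frac{5\nu-\gamma/4}{5\nu-\Lambda(x^{\rm c})}\le p_0+p_1 .
$$

Hence $\Lambda(x^{\rm c})\le5\nu p_0/p_1+\gamma/4\le3\gamma/8$. $\square$

## 5. Complexity theory

In Sects. 5.1 and 5.2 we consider the example and its level set

$$
\mathcal V=\{x\in\mathcal F\mid F(x)\le2\gamma\}.
$$

On this set $v_iw_i\le2\gamma=\varsigma\omega^2/16$, so Lemma 2 applies. The arguments hold with or without the redundant inequalities.

### 5.1. The length of sequences in the level set

We start by showing that (2) prevents the iterates from cutting across the folds.

**Lemma 4.** *Suppose that $x_0,\dots,x_K\in\mathcal V$ and that $c(x_{\ell+1})\ge\varsigma c(x_\ell)$ for all $\ell<K$. If $u_0\ge1-2\omega$ at $x_0$ and $u_0\le2\omega$ at $x_K$, then $K\ge2^\nu$.*

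*Proof.* Let $x$ and $x^+$ be consecutive points. The point $(x^+-\varsigma x)/(1-\varsigma)$ is feasible, so $v_i\le v_i^+/\varsigma$ and $w_i\le w_i^+/\varsigma$. Each of the four products

$$
v_iw_i,\qquad v_iw_i^+,\qquad v_i^+w_i,\qquad v_i^+w_i^+
$$

is therefore at most $2\gamma/\varsigma=\omega^2/16$. At any point of the segment $[x,x^+]$, the product of the two variables is a convex combination of these four. Hence (12) holds along the whole polygonal path through $x_0,\dots,x_K$, which we parametrize by $[0,K]$.

For even $i$, call a subinterval of $[0,K]$ an *$i$-crossing* if $u_i\le2\omega$ at one of its ends and $u_i\ge1-2\omega$ at the other. By hypothesis, $[0,K]$ is a $0$-crossing.

Consider an $i$-crossing with $i<2\nu$. At both of its ends, (12) gives

$$
u_{i+1}\ge(1+6\omega)(1-4\omega)-\omega=1+\omega-24\omega^2\ge1 .
$$

At some interior point we have $u_i=\frac12$. There $u_{i+1}\le\omega$, and so $u_{i+2}\ge1-2\omega$. On each side of this point there is, by continuity, a point of the crossing where $u_{i+1}=1$, and so $u_{i+2}\le\omega$. Every $i$-crossing thus contains two $(i+2)$-crossings with disjoint interiors.

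It follows that there are $2^\nu$ crossings of index $2\nu$ with disjoint interiors. The projection of $u_{2\nu}$ onto $[2\omega,1-2\omega]$ therefore has total variation at least $2^\nu(1-4\omega)$ along the path. It is monotone on each of the $K$ segments, so each contributes at most $1-4\omega$. $\square$

The same conclusion holds, without (2), for any polygonal path that lies entirely in $\mathcal V$.

### 5.2. Criticality in the level set

We must now show that the iterates meet no nearly critical point on the way. The main step is to pass a perturbation through the stages at almost no first-order cost. Let

$$
\xi_0=\rho\,2^{-\nu-2}.
$$

**Lemma 5.** *Let $x\in\mathcal V$ and $0\le j\le2\nu$. Suppose that the variables of stage $j$ are changed so that the constraints of that stage remain satisfied, and that $u_j$ changes by $\xi$, where $|\xi|\le\xi_0$. Then there are changes $(\delta v_i,\delta w_i,\delta t_i)$ in the stages $i>j$ that restore feasibility and satisfy*

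$$
\sum_{i>j}(w_i\,\delta v_i+v_i\,\delta w_i)\le\tfrac12\gamma\,\theta^{2j}|\xi| .
$$

*Proof.* We treat the stages in order. Suppose that the right-hand side of (9) has changed by $d_i$, with $|d_i|\le\rho/2$. By the symmetry $(v_i,w_i,t_i)\mapsto(w_i,v_i,-t_i)$, we may assume that $d_i\ge0$. Set $\delta t_i=\alpha$ and

$$
(\delta v_i,\delta w_i)=
\begin{cases}
(\alpha v_i,\,-\alpha w_i)&\text{if } w_i\ge2\theta^i\psi(-t_i),\\
(\alpha\theta^i\psi(t_i),\,0)&\text{otherwise.}
\end{cases}
$$

Choose $\alpha$ so that $\delta v_i-\delta w_i+\rho\alpha=d_i$, which restores (9). Then

$$
0\le\alpha\le d_i/\rho\le\tfrac12\qquad\text{and}\qquad|\delta u_i|\le\delta v_i-\delta w_i\le d_i .
$$

In both cases, (7) and the monotonicity of $\psi$ give

$$
v_i+\delta v_i\ge(1+\alpha)\theta^i\psi(t_i)\ge\theta^i\psi(t_i+\alpha),
$$

$$
w_i+\delta w_i\ge\theta^i\psi(-t_i)\ge\theta^i\psi(-t_i-\alpha).
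$$

The upper bounds in (10) hold too, because $u_i+\delta u_i<\frac32+\rho/2<2$.

The quantity $w_i\delta v_i+v_i\delta w_i$ vanishes in the first case. In the second it is at most

$$
2\alpha\,\theta^{2i}\psi(t_i)\psi(-t_i)\le\tfrac94\,\theta^{2i}|d_i|/\rho .
$$

Since $|\delta u_i|\le|d_i|$ at each stage, $|d_i|$ is at most $|\xi|$ times the product of the slopes of $h_{j+1},\dots,h_i$. Each slope lies in $[1,3]$, and the product of all $2\nu$ slopes is $2^\nu(1+\frac1{4\nu})^\nu<2^{\nu+1}$. Thus $|d_i|\le\rho/2$ at every stage, as we supposed, and also $|d_i|\le3^{i-j}|\xi|$. Summing over the stages and using (8), we bound the total by

$$
\frac{9|\xi|}{4\rho}\,\theta^{2j}\,\frac{3\theta^2}{1-3\theta^2}
\le\frac{7\theta^2}{\rho}\,\theta^{2j}|\xi|
\le\tfrac12\gamma\,\theta^{2j}|\xi| . \qquad\square
$$

**Lemma 6.** *Every $x\in\mathcal V$ satisfies*

$$
\chi(x)\ge\frac{\gamma}{18\nu}\min(u_0,\xi_0). \tag{14}
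$$

*Moreover, $\mathcal V$ contains exactly one first-order critical point, which is the global minimizer.*

*Proof.* Apply Lemma 5 with $j=0$ and $\xi=-\min(u_0,\xi_0)$. The resulting feasible point $y$ satisfies $\langle\nabla F(x),x-y\rangle\ge\gamma|\xi|-\frac12\gamma|\xi|$, which gives (14).

Now let $x\in\mathcal V$ be critical. By (14), $u_0=0$. Suppose that $v_j>\theta^j\psi(t_j)$ for some $j$. Decrease $v_j$ by a small $\xi>0$ and increase $t_j$ by $\xi/\rho$. This preserves the constraints of stage $j$. It reduces $v_jw_j$ by $w_j\xi$, and (10) and (11) give

$$
w_j\ge\theta^j\psi(-jq-1)=\tfrac12\theta^{2j}.
$$

Since $\gamma<1$, Lemma 5 yields a feasible descent direction, which is impossible. The same argument applies to $w_j$.

Both lower bounds in (10) are therefore active at every stage. The left-hand side of (9) is then a strictly increasing function of $t_i$, so $u_0=0$ determines $x$. Finally, every global minimizer is critical and, by Lemma 3, lies in $\mathcal V$. $\square$

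### 5.3. The lower bound

We can now prove our main result.

**Theorem 1.** *There is an absolute constant $\kappa_0\ge2$ with the following property. Let $\varsigma\in(0,1)$, $\epsilon\in(0,\frac12]$ and $L=\log_2(1/\epsilon)$, and suppose that $\varsigma\ge\kappa_0\epsilon L^6$. Then there is a problem (1) satisfying AS.1 and AS.2, with*

$$
n=O(L),\qquad p=O(L^3),\qquad\operatorname{diam}\mathcal F=O(L^3),\qquad\|G\|\le1,
$$

*and a strictly feasible point $x_0$, such that*

*(i) the unique global minimizer is the only first-order critical point with $f(x)\le f(x_0)+\epsilon$, and*

*(ii) every $(\varsigma,\epsilon)$-admissible sequence $x_0,\dots,x_K$ with $\chi(x_K)\le\epsilon$ has*

$$
K\ge\frac{\varsigma}{\kappa_0\,\epsilon L^6}.
$$

*If $p=O(L^6/\varsigma)$ is allowed, $x_0$ may be taken to be the analytic centre.*

*Proof.* Let $X=\varsigma/(\kappa_0\epsilon L^6)\ge1$, and choose the integer $\nu\ge1$ with $X<2^\nu\le2X$. Take the example of Sect. 4 and either starting point of Lemma 3.

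Since $\nu\le L$ and $\varsigma\ge\epsilon$, we have $q=O(L)$, with a constant independent of $\kappa_0$. The stated sizes follow. Moreover, for some absolute constant $\kappa$,

$$
\frac{\gamma\xi_0}{18\nu}\ge\frac{\varsigma\,2^{-\nu}}{\kappa L^6}\ge\frac{\kappa_0\,\epsilon}{2\kappa}.
$$

Choosing $\kappa_0>2\kappa$, we obtain

$$
\epsilon<\frac{\gamma\xi_0}{18\nu}. \tag{15}
$$

In particular $9\nu\epsilon\le\gamma/4$. By (13), every feasible point with $f(x)\le f(x_0)+\epsilon$ therefore lies in $\mathcal V$, and (i) follows from Lemma 6.

For a sequence as in (ii), (14) and (15) show that $u_0<\xi_0\le2\omega$ at $x_K$. Lemma 4 then gives $K\ge2^\nu>X$. $\square$

For fixed rational $\varsigma$, the data of the example are rational and have length polynomial in $\nu$, while $2^\nu$ steps are needed. We next state the consequence for the algorithm of Sect. 3.

**Corollary 1.** *There is an absolute constant $\kappa_1$ with the following property. Let $\varsigma\in(0,1)$ and $\mu\in(0,\frac12]$, and suppose that*

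$$
X\stackrel{\rm def}{=}\frac{\varsigma^2}{\kappa_1\,\mu\log_2^{12}(1/\mu)}\ge1 .
$$

*Then there is a problem (1) satisfying AS.1 and AS.2, with $n=O(\log(1/\mu))$, for which the following holds. Suppose that the algorithm starts at the analytic centre and completes outer iteration $k$, where $\mu_0\ge\dots\ge\mu_k$, $\mu_k\le\mu$ and $\varsigma_0,\dots,\varsigma_k\ge\varsigma$. Suppose also that the tolerances of that iteration satisfy*

$$
\epsilon^{\rm C}+(\epsilon^{\rm D})^2\le\mu_k\qquad\text{and}\qquad\sqrt{\kappa_{\rm w}}\,\epsilon^{\rm D}\le\mu_k . \tag{16}
$$

*Then at least $X$ successful inner iterations have been performed.*

*Proof.* In the analytic centre version of Theorem 1, we have $4p+\operatorname{diam}\mathcal F\le\kappa L^6/\varsigma$ for an absolute $\kappa\ge1$. Set

$$
\kappa_1=\kappa\kappa_0\qquad\text{and}\qquad\epsilon=\kappa\mu\log_2^6(1/\mu)/\varsigma .
$$

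Then $\epsilon\ge\mu$, so $L\le\log_2(1/\mu)$. The condition $X\ge1$ gives $\epsilon\le\frac12$ and $\varsigma\ge\kappa_0\epsilon L^6$. The iterates are admissible by (6), and the last has $\chi\le\epsilon$ by Lemma 1. The result follows from Theorem 1. $\square$

For any fixed $\kappa_{\rm w}$, the tolerances $\epsilon^{\rm C}=\epsilon^{\rm D}=\mu_k^{1.01}$ used by Conn et al. satisfy (16) once $\mu_k$ is small. The corollary places no further condition on the dual updates, the radii, the subproblem solver or the rate at which $\mu_k$ decreases.

### 5.4. Matching upper bounds

We now show that a primal-dual variant of the algorithm attains the exponent one. The argument adapts those of Ye (1998) and Haeser et al. (2019) to the update (4), the acceptance test and the stopping rule (5).

**Theorem 2.** *Suppose that AS.1 and AS.2 hold, that $x_0$ is strictly feasible, and that $\varsigma,\eta_1,\delta\in(0,\frac12]$. Let $\epsilon^{\rm C}=\delta\mu$, $\epsilon^{\rm D}=\delta\sqrt\mu$ and $\epsilon^{\rm E}=\delta$. Run the inner iteration from $x_0$, with $z_0=\mu C(x_0)^{-1}e$, $\Delta_0=\delta\sqrt\mu/100$ and $M=B$, solving each subproblem globally. After a success, use (4) and keep the radius. After a failure, keep $z$ and halve the radius. Then (5) holds after at most*

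$$
2+\log_2\Big(1+\frac4\mu\Big)+\frac{4\cdot10^4}{\delta^3}\cdot\frac{\phi(x_0,\mu)-\min_x\phi(x,\mu)}{\mu}
$$

*iterations, and the final point satisfies $\chi\le4p\mu$.*

*Proof.* By AS.1, $B\succ0$. Write $r=\delta/100$, $\pi_i=c_iz_i/\mu$ and $\zeta_i=[Js]_i/c_i$.

We claim that $\|\pi-e\|\le r$ throughout. This holds initially. If it holds at the current point, then $\mu\sum_i\pi_i\zeta_i^2\le\Delta^2$ gives

$$
\|\zeta\|^2\le2\Delta^2/\mu\le2r^2,
$$

so (2) is satisfied. By (4), $\pi_i^+-1=(1-\pi_i)\zeta_i-\pi_i\zeta_i^2$. Hence $\|\pi^+-e\|\le3r^2\le r$, which proves the claim. In particular $z$ stays positive, and the first test in (5) always holds.

The actual and predicted reductions differ by

$$
\mu\Big|\sum_i\big(\zeta_i-\log(1+\zeta_i)-\tfrac12\pi_i\zeta_i^2\big)\Big|
\le\mu\big(\tfrac12r\|\zeta\|^2+\|\zeta\|^3\big)\le4r\Delta^2. \tag{17}
$$

An iteration is therefore successful whenever $\operatorname{pred}\ge8r\Delta^2$.

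We next show that a successful iteration with $\operatorname{pred}\le32r\Delta^2$ is the last. A global solution $s$ of the subproblem has a multiplier $\lambda\ge0$ such that

$$
\nabla_x\phi+(G+B+\lambda B)s\in\operatorname{range}(A^T),\qquad G+(1+\lambda)B\succeq0,\qquad\lambda(\Delta-\|s\|_B)=0
$$

(see Moré and Sorensen, 1983). These conditions imply $\operatorname{pred}\ge\frac12\lambda\Delta^2$, so $\lambda\le64r$. Also $B\preceq(1+6r)B^+$, because $\pi_i(1+\zeta_i)^2/\pi_i^+\le1+6r$. Hence

$$
G+B^+\succeq\big(1-(1+64r)(1+6r)\big)B^+\succeq-\delta B^+ .
$$

By (4), $\nabla f(x^+)-J^Tz^+=\nabla_x\phi+(G+B)s$, and so

$$
\|\nabla f(x^+)-J^Tz^+\|_{[B^+]}\le\sqrt{1+6r}\,\lambda\Delta\le\delta\sqrt\mu .
$$

Thus (5) holds at the new point.

A success that immediately follows a failure has $\operatorname{pred}<8r(2\Delta)^2$, and is therefore the last iteration. Consequently, every successful iteration other than the last has $\Delta=\Delta_0$ and $\operatorname{pred}>32r\Delta_0^2$. By (17), it reduces $\phi$ by at least $28r^3\mu$.

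It remains to count the failures, which all occur at one point. There the third test in (5) holds, since otherwise $\operatorname{pred}\ge\frac12\delta\Delta^2\ge8r\Delta^2$. The second test must then be violated. Since $\|J^T(z-\mu C^{-1}e)\|_{[B]}\le2r\sqrt\mu$, we obtain $\|\nabla_x\phi\|_{[B]}\ge\Delta_0$.

If $As=0$ and $\|s\|_B^2=\mu/2$, both points $x\pm s$ are feasible, and AS.2 gives

$$
\langle s,Gs\rangle=f(x+s)+f(x-s)-2f(x)\le2 .
$$

Hence $G+B\preceq\beta B$, with $\beta=1+4/\mu$. A steepest descent step now shows that

$$
\operatorname{pred}\ge\Delta_0\Delta-\tfrac12\beta\Delta^2\ge8r\Delta^2\qquad\text{whenever }\Delta\le\Delta_0/\beta .
$$

There are thus at most $\lceil\log_2\beta\rceil$ failures, which completes the count. The bound on $\chi$ follows from Lemma 1 with $\kappa_{\rm w}=0$. $\square$

Take $x_0=x^{\rm c}$, $\delta=\frac12$ and $\mu=\epsilon/(4p)$. This variant then reaches $\chi\le\epsilon$ in $O(p/\epsilon)$ iterations, which matches Theorem 1 up to logarithmic factors when $\varsigma$ is fixed.

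Our last result shows that the factor $\varsigma$ in Theorem 1 is also correct. Its proof uses a global minimizer, so it is a statement about admissible sequences and does not give a practical method.

**Theorem 3.** *Suppose that AS.1 and AS.2 hold and that $\varsigma,\epsilon\in(0,\frac12]$. From every strictly feasible $x_0$ there is a $(\varsigma,\epsilon)$-admissible sequence with $\chi(x_K)\le\epsilon$ and*

$$
K=O\big((1+\varsigma/\epsilon)\,p\log(1/\epsilon)\big).
$$

*Proof.* By Markov's inequality for polynomials, a quadratic that maps $[0,1]$ into itself has slope at most $4$ there in absolute value. Let $x_*$ be a global minimizer. Let $x_1$ be whichever of $x_0$ and $\varsigma x_0+(1-\varsigma)x_*$ has the smaller objective value, so that

$$
f(x_1)\le\min\big(f(x_0),\,f(x_*)+4\varsigma\big).
$$

Let $x_2=(1-\epsilon/8)x_1+(\epsilon/8)x^{\rm c}$. Both steps satisfy (2), and

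$$
f(x_2)\le f(x_1)+\epsilon/2,\qquad\Phi(x_2)\le p\log(8/\epsilon).
$$

Now apply Theorem 2 from $x_2$, with $\delta=\frac12$ and $\mu=\epsilon/(4p\log(8/\epsilon))$. By (6), all iterates satisfy $f\le f(x_0)+\epsilon$. The final one has $\chi\le\epsilon$. Since $\phi(x_2,\mu)-\min_x\phi(x,\mu)\le4\varsigma+\epsilon$, the count follows. $\square$

## 6. Conclusion

For quadratic programs on polytopes, the finite termination result of Conn et al. (2000) can be strengthened to a bound of order $1/\mu$, for a suitable variant and suitable tolerances. If $\varsigma_k$ is bounded away from zero and the hypotheses of Corollary 1 hold, no variant has a smaller exponent with a constant polynomial in the problem size. The obstruction lies in the shape of a level set containing a single critical point, so better models or dual estimates cannot remove it.

Our example has slowly growing dimension, and we make no claim for fixed dimension or for infeasible methods. The lower bound also disappears when $\varsigma$ is as small as $\epsilon$. Theorem 3 shows that this is unavoidable for an argument based only on admissibility, so a lower bound in that regime must take account of how the steps are computed.
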